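# Unrolled Gromov–Wasserstein Transport Determines Solids in Dimensions Two to Five, but Not in Six

Claude

*Autonomous unpublished manuscript*

## Abstract

RAW-PLS represents a lesion by running a fixed number of entropic fused Gromov–Wasserstein iterations towards a template. The representation is invariant under rigid motions. We ask the converse: must two lesions with the same representation for every template be congruent? For finite clouds in $\mathbb R^3$ the answer is no, because the iteration is a form of distance-based message passing. A lesion, however, is a solid, and for solids there is a sharp threshold. For $2\le d\le5$, we prove that $d+2$ outer iterations determine every bounded measurable solid in $\mathbb R^d$, together with its feature field, up to congruence. No smoothness, connectedness or genericity is assumed. In particular, the five iterations used by RAW-PLS suffice in three dimensions. In every dimension $d\ge6$ there are two non-congruent smooth strictly convex bodies that no template, kernel or depth separates. The same threshold holds for the one-dimensional Weisfeiler–Leman test on compactly supported densities.

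**Keywords:** fused Gromov–Wasserstein, unrolled transport, complete invariants, Weisfeiler–Leman test, Riemannian submersions, isoparametric hypersurfaces

## 1. Introduction

A registration-free descriptor is meant to forget where a lesion lies and how it is oriented. It may forget more than that. Faes and Amir Haeri [1] define their RAW-PLS descriptor through an algorithm: start at the product coupling, take $S$ linearized Gromov–Wasserstein steps with $J$ Sinkhorn updates each, and read off the mean feature of each template atom and the mean distances between atoms. They prove that the result is an isometry invariant. Their identifiability analysis is confined to a latent-atom model, and so leaves open whether different shapes can have the same descriptor.

The Gromov–Wasserstein distance itself separates non-isomorphic spaces [2], but that is a property of global minimizers. The unrolled iteration only passes distance-weighted averages between points. It is therefore no stronger than the one-dimensional Weisfeiler–Leman test (1-WL), which fails on some finite clouds in $\mathbb R^3$ [6, 7].

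*Solids in place of clouds.* A voxel cloud is a sample from a region of positive volume. For such regions we show that the finite counterexamples have no analogue in $\mathbb R^3$. The first obstruction occurs in $\mathbb R^6$.

*Contributions.*

1. **Completeness at fixed depth.** For $2\le d\le5$, the depth-$(d+2)$ descriptors determine every solid. Any two non-congruent solids are separated by almost every template with enough atoms.
2. **Sharpness in the dimension.** For every $d\ge6$, completeness fails at all depths, even for smooth convex bodies arbitrarily close to a ball.
3. **The same threshold for message passing.** For $d\ge2$, 1-WL determines all compactly supported densities on $\mathbb R^d$ if and only if $d\le5$. In those dimensions $d+3$ rounds suffice.

## 2. Related work

### 2.1. Transport to templates

The fused objective is due to Vayer et al. [3], the entropic iteration is that of Peyré, Cuturi and Solomon [4], and learned templates appear in [5]. The truncated iteration and the two readouts studied here are those of [1].

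### 2.2. Complete invariants built from distances

On finite clouds, 1-WL is complete in the plane [7] and incomplete in space [6]. Li et al. [8] confine its failures to a null set of highly symmetric clouds. Completeness without exceptions has been obtained by enlarging the computation, using tuples of points [7], marked points [8] or vector-valued features [9].

For metric measure spaces, Mémoli and Needham [10] study which objects are determined by distance distributions, and Chen et al. [11] develop a measure-valued Weisfeiler–Leman hierarchy. Hur, Khoo and Wang [13] obtain a true metric from profiles of pairs of points, optimized over couplings of the two spaces. We keep scalar messages attached to single points, and find the dimensions in which they suffice for all solids. We know of no earlier such result.

Two devices are borrowed from this literature: Stone–Weierstrass on a space of colours [12], and analyticity as a route to almost every parameter [14].

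### 2.3. Riemannian foliations

Mendes and Radeschi [15] relate polynomial algebras closed under the Laplacian to equidistant decompositions of spheres. That correspondence guided our argument. Low-dimensional Riemannian foliations of spheres are classified in [16, 17]. We need a local congruence statement, which we prove directly. Its Jacobi-field step is related to [18], and its flat-normal-bundle case is Cartan's classical computation [20].

The quartic in our counterexample is also Cartan's [21]. The principle that an isometry of leaf spaces preserving mean curvature intertwines the Laplacians is used in [18, 19].

## 3. Setting

### 3.1. Samples as solids

Let $d\ge2$. A *solid* $X=(\Omega,f)$ is a bounded Borel set $\Omega\subset\mathbb R^d$ of positive volume with a bounded Borel feature field $f:\Omega\to\mathbb R^C$. Constant $f$ is allowed. We write $\mu$ for the uniform probability measure on $\Omega$.

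Two solids are *congruent* if a rigid motion carries one to the other, features included, up to null sets. Reflections count as rigid motions.

We choose units so that the solids have diameter at most $1$, and use the structure kernel $\kappa(t)=\min(t,1)$. The structure matrix then becomes the operator
$$\mathcal U\varphi(x)=\int|x-y|\,\varphi(y)\,d\mu(y).$$

### 3.2. Unrolled transport

Fix $\alpha\in(0,1)$, $\varepsilon>0$ and $J\ge2$. A template $\Theta=(G,L,b,W)$ has $K$ atoms with features $g_k$, positive masses $b_k$ summing to one, and a feature metric $W\succ0$. Its latent positions $L_k\in\mathbb R^{K}$ have mutual distances $D_{kl}<1$.

Write a plan as $b_k\tau_k(x)\mu(dx)$ and start from $\tau_k\equiv1$. An outer step forms $N_k=\exp(-M_k/\varepsilon)$, where
$$M_k(x)=(1-\alpha)\|f(x)-g_k\|_W^2+\alpha\Big(\int|x-y|^2d\mu(y)+\sum_lD_{kl}^2b_l-2\sum_lD_{kl}b_l\,\mathcal U\tau_l(x)\Big).$$
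It then performs $J$ updates
$$u(x)\leftarrow\Big(\sum_kN_k(x)v_k\Big)^{-1},\qquad v_k\leftarrow b_k\Big/\int N_ku\,d\mu,$$
and sets $\tau_k=uN_kv_k/b_k$. The initial $v$ may be $\mathbf 1$, or the column update of $u=1$. Our results hold under either convention. For a finite cloud, this is Definition 1 of [1].

### 3.3. Readouts

After $S$ outer steps, the barycentric and geometry readouts are
$$\Phi_S(X;\Theta)=\Big(\int\tau_kf\,d\mu,\ \ \int\tau_k\,\mathcal U\tau_l\,d\mu\Big)_{k,l}.$$
We omit the transported masses, since the final column update makes them equal to $b$.

## 4. Theoretical guarantees

Formal statements and proofs are in Appendix A. Theorems 1 and 2 together give the main result.

> **For $d\ge2$ and $S\ge d+2$, the function $\Theta\mapsto\Phi_S(X;\Theta)$ determines every solid $X$ in $\mathbb R^d$ up to congruence if and only if $d\le5$.**

In every dimension, it also determines each solid whose spatial covariance has at least $d-1$ distinct eigenvalues.

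The proof has three stages. First, templates with widely separated masses simulate feed-forward networks built from $\mathcal U$, although the same template is used at every step. The two readouts then supply the gradient of a log-Laplace transform, which determines the distribution of a colouring of the solid (Lemma 1).

Second, unless the solid is rotationally symmetric, its colour classes have codimension at least two (Lemma 4). Their distance potentials are therefore analytic on connected sets. When the dimension of the classes stops dropping, two solids with equal colour distributions share a local quotient (Lemma 5). Rapidly oscillating weights recover the metric and the Laplacian on that quotient (Lemma 2).

Third, for $d\le5$ these data determine the local geometry up to a rigid motion (Lemmas 3, 6 and 7). Analytic continuation extends that motion to the whole solid, including its disconnected pieces.

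## 5. Examples

### 5.1. Two convex bodies that cannot be separated

For $d\ge6$ write $x=(p,q,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{d-6}$, and put
$$\sigma=|p|^2+|q|^2,\qquad Q=8|p\times q|^2-\sigma^2,\qquad \Omega_\pm=\{|x|^4\pm\delta Q\le3^{-4}\}.$$
For small $\delta>0$ these bodies are smooth and strictly convex. Averaging over spheres treats $Q$ and $-Q$ alike, but no orthogonal map exchanges them (Theorem 2).

### 5.2. Thickened clouds

Take two non-congruent clouds in $\mathbb R^3$ that 1-WL confuses [6, 7]. No template separates them, because every iterate is a function of the 1-WL colours. Now replace each point by a ball of the same small radius. By Theorem 1, the resulting solids are separated at depth five.

### 5.3. Squared distances

The kernel matters. With $|x-y|^2$ in place of $|x-y|$, all iterates on an origin-symmetric solid with constant features are functions of $|x|$, and they depend only on the law of $|x|$. Any two origin-symmetric unions of sectors of a disc with equal total angle are then indistinguishable.

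## 6. Discussion

*Positioning.* Table 1 compares the thresholds. For $d=3$, the sufficient depth $d+2$ equals the value $S=5$ used in [1].

| Invariant | Inputs | Complete for $d\ge2$ exactly when |
|---|---|---|
| 1-WL [6, 7] | finite clouds | $d=2$ |
| 1-WL (Corollary 1) | compactly supported densities | $d\le5$ |
| Unrolled transport (Theorems 1, 2) | solids with features | $d\le5$ |

*Table 1: Dimensions in which there are no exceptional inputs.*

*Caveats and limitations.* The number of atoms needed depends on the pair of solids. We do not prove completeness for $K=16$ or for a fixed latent dimension. We give no lower bound on the size of the separation, and we do not claim that depth $d+2$ is minimal. The approximation statement in Corollary 2 uses several templates and a polynomial head.

## 7. Conclusion

When the template is free to vary, five unrolled steps lose nothing about a three-dimensional solid except its pose. The corresponding statement holds through dimension five and fails from dimension six onwards. Whether a bounded number of atoms suffices in three dimensions remains open.

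## Appendix A. Full proofs

### A.1. Setup and notation

Primes refer to a second solid $X'$.

**Potentials.** For a compactly supported finite measure $\nu$, put $U[\nu](x)=\int|x-y|\,d\nu(y)$. Call a closed set *thin* if its $(d-1)$-dimensional Hausdorff measure is zero. We use the following standard facts.

- $U[\nu]$ is Lipschitz, and real-analytic off $\operatorname{supp}\nu$. It determines $\nu$, because the Fourier transform of $|x|$ is $-c_d|\xi|^{-d-1}$ away from $0$, with $c_d>0$.
- If $\nu$ has bounded density, then $U[\nu]\in C^d$, because the derivatives of $|x|$ up to order $d$ are locally integrable.
- A $C^d$ map $\mathbb R^d\to\mathbb R^n$ has a null set of critical values (Sard). It sends Lebesgue measure on its regular points to an absolutely continuous measure.
- A thin set has connected complement. An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.

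The mean distance $m=\mathcal U1$ is proper and has positive definite Hessian. Above its minimum, its level sets $\Sigma_t$ are connected convex hypersurfaces, and the regions between them are connected. The law of $m$ under $\mu$ has no atoms.

**Definition 1 (Colours).** Let $\mathcal E_0=\{1\}$. Let $\mathcal E_{s+1}\supset\mathcal E_s$ be the countable set of formal expressions
$$\exp\Big(\gamma\cdot f+\sum_lw_l\,\mathcal U\varphi_l\Big),\qquad\varphi_l\in\mathcal E_s,$$
with finitely many terms and rational coefficients. The empty expression is $1$. For $s\ge1$, the *colour* is
$$\chi_s=\big(f,(\mathcal U\varphi)_{\varphi\in\mathcal E_{s-1}}\big),$$
and $\Lambda_s$ is its law under $\mu$. We call the $\mathcal U\varphi$ its *potential coordinates*.

Colours lie in a compact product of intervals. The members of $\mathcal E_s$ are continuous functions of $\chi_s$, are closed under products, and separate colours. By Stone–Weierstrass, their span is dense in $L^1(\Lambda_s)$.

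Disintegrate $\mu=\int\mu_c\,d\Lambda_s(c)$ into *classes*, and write $U_c=U[\mu_c]$. Each potential coordinate is constant on $\operatorname{supp}\mu_c$. In particular $\operatorname{supp}\mu_c\subset\Sigma_{m(c)}$, so any given point lies outside almost every class support. For bounded Borel $h$ and every $x\in\mathbb R^d$,
$$\mathcal U(h\circ\chi_s)(x)=\int h(c)\,U_c(x)\,d\Lambda_s(c),\tag{1}$$
and the same formula holds for gradients.

Put $H_s(x)=\operatorname{span}\{\nabla\mathcal U\varphi(x):\varphi\in\mathcal E_{s-1}\}$. These spaces increase with $s$. Let $n_s$ be the essential supremum of $\dim H_s$ on $\Omega$. We record three consequences.

**(C1)** *$H_{s+1}(x)$ is the smallest subspace containing $\nabla U_c(x)$ for $\Lambda_s$-almost every $c$.* This follows from (1) and the density of the span of $\mathcal E_s$.

**(C2)** *$\Lambda_s$ determines $n_s$.* By Sard's theorem, $n_s$ is the largest $n$ for which some $n$ potential coordinates have a law that is not singular on $\mathbb R^n$.

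**(C3)** *For almost every $x\in\Omega$ with $\dim H_s(x)\ge2$, the $\chi_s$-class of $x$ has thin support.* Indeed, one of countably many pairs of potential coordinates has rank two at $x$. Almost every such $x$ is sent to a regular value, whose level set is a submanifold of codimension two.

### A.2. From templates to colours

**Lemma 1 (Templates detect the colour law).** *If $\Lambda_S\ne\Lambda'_S$, there is $K_0$ such that $\Phi_S(X;\Theta)\neq\Phi_S(X';\Theta)$ for every $K\ge K_0$, every $W$, and almost every $(G,L,b)$.*

*Proof.* The formulas of Section 3 make sense for every real symmetric $D$ with zero diagonal, and are analytic in $(G,D,b)$. The map $L\mapsto D$ is a submersion at affinely independent configurations, which have full measure. It therefore suffices to find one separating triple $(G,D,b)$ in this larger domain.

Let $s\le S$ be least with $\Lambda_s\ne\Lambda_s'$. Choose $\varphi_0=1,\varphi_1,\dots,\varphi_q\in\mathcal E_{s-1}$ such that the two laws of $(f,\mathcal U\varphi_0,\dots,\mathcal U\varphi_q)$ differ. Include all subexpressions and order the list so that
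$$\varphi_k=\exp\Big(\gamma_k\cdot f+\sum_{l<k}w_{kl}\,\mathcal U\varphi_l\Big).$$
By minimality of $s$, the numbers $Z_l=\int\varphi_l\,d\mu$, $l\le q$, are the same for both solids.

The log-Laplace transforms of the two laws differ, but agree at $0$. Their gradients therefore differ at some point. Use that point as the coefficients of $\varphi_{q+1}$, and pad the list with copies of $1$ to length $K$. Write $\bar\varphi=\varphi/\int\varphi\,d\mu$. Then one of
$$\int\bar\varphi_{q+1}f\,d\mu,\qquad\int\bar\varphi_{q+1}\,\mathcal U\bar\varphi_l\,d\mu\quad(l\le q)\tag{2}$$
differs between the solids.

For small $\eta>0$ take
$$b_k\propto\eta^k,\qquad g_k=\frac{\varepsilon\,W^{-1}\gamma_k}{2(1-\alpha)},\qquad D_{kl}=D_{lk}=\frac{\varepsilon\,w_{kl}Z_l}{2\alpha b_l}\quad(l<k),$$
with $D_{kl}=0$ when $w_{kl}=0$. Suppose the current $\tau_l$ are bounded uniformly in $\eta$. Then $N_k(x)=R(x)\beta_ke^{z_k(x)}$ for positive row and column factors $R,\beta_k$, where
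$$z_k=\gamma_k\cdot f+\sum_{l<k}w_{kl}Z_l\,\mathcal U\tau_l+O(\eta).$$
The error comes from the terms $l>k$, which carry the factor $b_l/b_k$. In particular $z_0=O(\eta)$.

After any row update, $\sup(uR)/\inf(uR)$ is bounded uniformly in $\eta$ and $v$. The next column update therefore gives $v_k\beta_k/(v_0\beta_0)=O(\eta)$ for $k\ge1$. The following row update makes $uR$ constant up to a factor $1+O(\eta)$. As $J\ge2$, the new iterate is
$$\tau_k=(1+O(\eta))\,e^{z_k}\Big/\int e^{z_k}d\mu.$$

By induction all iterates stay bounded. Moreover, $\tau_k\to\bar\varphi_k$ uniformly as $\eta\to0$, once the number of outer steps is at least the nesting depth of $\varphi_k$. All these depths are at most $S$. The quantities (2) are thus limits of readouts, and a small $\eta$ separates the solids. ∎

### A.3. What distance potentials reveal

A *box* over a ball $Y\subset\mathbb R^n$ is an open set $B\subset\mathbb R^d$ with a map $F:B\to Y$ that is the first component of a diffeomorphism from $B$ onto $Y\times(\text{a ball in }\mathbb R^{d-n})$. Given boxes $(B,F)$ and $(B',F')$ over $Y$, a pair of functions is *matched* if it has the form $(w\circ F,\,w\circ F')$. An analytic pair that is matched over a subset of $Y$ of positive measure is matched everywhere, by analytic continuation in product coordinates.

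**Lemma 2 (High frequencies recover metric and Laplacian).** *Let $(B,F)$ and $(B',F')$ be analytic boxes over $Y$, and let $\tilde F,\tilde F'$ be Borel extensions of $F,F'$ to $\mathbb R^d$. Let $\rho=a1_E$ and $\rho'=a'1_{E'}$, where $a,a'>0$, the sets are bounded and Borel, and $|E\cap B|>0$. Suppose that $U[e^{i\xi\cdot\tilde F}\rho]$ and $U[e^{i\xi\cdot\tilde F'}\rho']$ are matched for every $\xi\in\mathbb R^n$. Then, with $\ell=(a/a')^{1/(d+1)}$, the pairs*
$$(\nabla F_i\cdot\nabla F_j,\ \ell^2\,\nabla F'_i\cdot\nabla F'_j)\qquad\text{and}\qquad(\Delta F_i,\ \ell^2\Delta F_i')$$
*are matched.*

*Proof.* Extend the notion of matching to distributions by requiring $\langle w,\psi\rangle=\langle w',\psi'\rangle$ whenever the test functions satisfy $F_\#(\psi\,dx)=F'_\#(\psi'dx)$. For locally integrable functions this is the previous notion, almost everywhere. It is preserved by weak limits, and by differentiation along vector fields with the same projection to $Y$.

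Fix $\xi\ne0$ and put $\theta=\xi\cdot\tilde F$. On $B$ define
$$V=-(d+1)|\nabla\theta|^{-d-3}\nabla\theta,\qquad\mathcal L=V\cdot\nabla+\tfrac12\operatorname{div}V.$$
Up to a smooth kernel, $U$ is a pseudodifferential operator with symbol $-c_d|\zeta|^{-d-1}$ for large frequencies $\zeta$. The standard expansion of such an operator on an oscillating exponential [23, §18] gives, for $\psi\in C_c^\infty(B)$ and $\lambda\to\infty$,
$$-c_d^{-1}\lambda^{d+1}e^{-i\lambda\theta}\,U[e^{i\lambda\theta}\psi]=|\nabla\theta|^{-d-1}\psi+(i\lambda)^{-1}\mathcal L\psi+O(\lambda^{-2}).\tag{3}$$
This holds locally uniformly on $\mathbb R^d$, and the two explicit terms vanish off $\operatorname{supp}\psi$. The operator on the left is formally self-adjoint and $\mathcal L$ is skew-adjoint. Pairing with $\rho$ therefore shows that (3) holds with $\rho$ in place of $\psi$, in the sense of distributions on $B$. Both coefficients of this expansion are then matched with their primed versions.

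The leading coefficient is $a1_E|\nabla\theta|^{-d-1}$. Hence $(1_E,1_{E'})$ is matched. Also $(|\nabla\theta|,\ell|\nabla\theta'|)$ is matched over a set of positive measure, and so everywhere. Polarization in $\xi$ gives the first claim.

It follows that $aV=\omega\nabla\theta$ and $a'V'=\ell^2\omega'\nabla\theta'$ for a matched, nowhere vanishing pair $(\omega,\omega')$. These fields have the same projection, so $(V\cdot\nabla\rho,\,V'\cdot\nabla\rho')$ is matched. Subtract this pair from $(\mathcal L\rho,\mathcal L'\rho')$ and continue analytically. We find that $\operatorname{div}(aV)$ and $\operatorname{div}(a'V')$ are matched. Since $\operatorname{div}(aV)=\omega\Delta\theta+\nabla\omega\cdot\nabla\theta$, the second claim follows from the first. ∎

**Lemma 3 (A centre appears at infinity).** *Let $F_1,\dots,F_n$ be potentials of compactly supported probability measures, with $\Xi=\mathrm dF_1\wedge\dots\wedge \mathrm dF_n\not\equiv0$ near infinity. Call an analytic function $w$* dependent *if $\mathrm dw\wedge\Xi=0$ near infinity, and suppose that all $\nabla F_i\cdot\nabla F_j$ are dependent. Let $\nu$ be a compactly supported probability measure with mean $z$, covariance $\Gamma$, and dependent potential. Then $|x-z|^2$ is dependent, and $\Gamma$ has at most $n$ distinct eigenvalues.*

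*Proof.* Where $\Xi\ne0$, dependent functions are locally functions of $F$. They therefore form an algebra closed under $(w,\tilde w)\mapsto\nabla w\cdot\nabla\tilde w$.

Take $z=0$ and $r=|x|$. Every function below is a power of $r$ times an analytic function of $(x/r,1/r)$ near $S^{d-1}\times\{0\}$. Such a function vanishes near infinity if it is $O(r^{-j})$ for all $j$. We have
$$U[\nu]=r+\frac{\operatorname{tr}\Gamma}{2r}-\frac{x^\top\Gamma x}{2r^3}+O(r^{-2}).$$

Suppose $w=r+r^{-j}a(x/r)+O(r^{-j-1})$ is dependent, with $j\ge1$. Then $|\nabla w|^2=1-2jr^{-j-1}a+O(r^{-j-2})$, so
$$w+\frac{w\,(|\nabla w|^2-1)}{2j}=r+O(r^{-j-1})$$
is dependent too. Iterating from $w=U[\nu]$ shows that $\mathrm dr\wedge\Xi=O(r^{-j})$ for all $j$. Thus $r$ is dependent.

The Euler operator $x\cdot\nabla=r\nabla r\cdot\nabla$ now preserves dependence. A suitable polynomial in it keeps the degree $-1$ term of $U[\nu]$ and removes any finite number of the other terms. By the same argument as before, that term is dependent, and hence so is $x^\top\Gamma x$.

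Taking products of gradients, every $x^\top\Gamma^jx$ is dependent. So the vectors $\Gamma^jx$, $j\ge0$, span at most $n$ dimensions for generic $x$. This bounds the number of distinct eigenvalues. ∎

### A.4. The structure of the colour classes

Call a solid *radial* if, up to null sets, $1_\Omega$ and $f$ depend only on the distance to some point.

**Lemma 4 (Dichotomy).** *Either $X$ is radial, or $\dim H_3\ge2$ almost everywhere on $\Omega$.*

*Proof.* Let $N=\{x\in\Omega:\dim H_2(x)\le1\}$. If $N$ is null we are done. Otherwise let $\varsigma=m_\#(\mu|_N)$, a nonzero atomless measure with support $T$.

Consider the classes of $\chi_1$. By (C1) and Fubini, for almost every pair $(c,\tilde c)$ the form $\mathrm dU_c\wedge \mathrm dU_{\tilde c}$ vanishes almost everywhere on $N$. It then vanishes on each component of $\mathbb R^d\setminus(\Sigma_{m(c)}\cup\Sigma_{m(\tilde c)})$ that meets $N$ in positive measure.

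Fix $\tilde c$ for which this holds for almost every $c$, and such that $t_0=m(\tilde c)$ satisfies $\varsigma(t_0,\infty)>0$. Put $F=U_{\tilde c}$. On $O=\{m>t_0\}$ this function is analytic. It has no critical points there, because $O$ misses the convex hull of $\operatorname{supp}\mu_{\tilde c}$.

Choose $I=(t_1,t_2)$ so that $\varsigma$ charges each of $(t_0,t_1)$, $I$ and $(t_2,\infty)$. Then
$$\mathrm dU_c\wedge \mathrm dF=0\quad\text{on }O\setminus\Sigma_{m(c)},\quad\text{for almost every }c\text{ with }m(c)\in I.\tag{4}$$
For each $t\in T\cap I$, we also have $\mathrm dU_c\wedge \mathrm dF=0$ on $\Sigma_t$ for almost every $c$, with no restriction on $m(c)$. Integrating over $c$ gives $\mathrm dm\wedge \mathrm dF=0$ there. So $F$ is constant on $\Sigma_t$.

Thus $F$ is a function of $m$ on $E=\Omega\cap m^{-1}(T\cap I)$, a set of positive measure. By (1) and (4), the potential of $e^{i\xi F}1_E$ is a function of $F$ on each box of $F$ in $O$. Apply Lemma 2, with the same data on both sides, on a box meeting $E$ in positive measure. It shows that $|\nabla F|^2$ is a function of $F$ there. Analytic continuation and Lemma 3 give $\mathrm dF\wedge \mathrm d|x-z|^2=0$ on $O$, where $z$ is the mean of $\mu_{\tilde c}$.

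For $c$ as in (4), infinitesimal rotations about $z$ now annihilate $U_c$ on an open set on each side of $\Sigma_{m(c)}$. By analyticity they annihilate it off $\Sigma_{m(c)}$. Since $U_c$ is Lipschitz, it is rotation invariant, and so is $\mu_c$. Each ray from $z$ meets $\Sigma_{m(c)}$ once, so $\mu_c$ is uniform on a sphere about $z$.

Suppose $N$ has full measure. Then the choices can be made with $\varsigma(I)$ arbitrarily close to $1$. Any two choices with $\varsigma(I)>1/2$ share a class, and hence a centre. So $X$ is radial.

Suppose instead that $\Omega\setminus N$ has positive measure. By (C3), a positive proportion of the $\chi_2$-classes have thin support different from $\{z\}$. Their potentials are not radial about $z$, and are analytic on connected sets. Their gradients are therefore non-radial almost everywhere. By (C1) and Fubini, $H_3(x)$ contains a non-radial vector for almost every $x$. For $x\ne z$ it also contains the nonzero radial vector $\nabla\mathcal U(1_I\circ m)(x)$. ∎

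**Lemma 5 (A common local quotient).** *Let $X,X'$ be non-radial with $\Lambda_{d+2}=\Lambda'_{d+2}$. There are $3\le s\le d+1$, $n\ge2$, and analytic boxes $(B,F),(B',F')$ over a ball $Y\subset\mathbb R^n$, such that the classes of $\chi_s$ satisfy:*

1. *Almost every class has thin support in both solids, and $F_i=U_{c_i}$, $F_i'=U'_{c_i}$ for $n$ such classes.*
2. *The pair $(U_c,U'_c)$ is matched for almost every $c$.*
3. *The conclusion of Lemma 2 holds for some $\ell>0$.*

*Proof.* **Stabilizing the rank.** By Lemma 4, $2\le n_3\le\dots\le n_{d+2}\le d$. Hence $n_s=n_{s+1}=:n$ for some $3\le s\le d+1$. By (C2) the same holds for $X'$. By Lemma 4 and (C3), almost every $\chi_s$-class has thin support.

By (C1) and Fubini, for almost every $(n+1)$-tuple of classes the wedge of the $\mathrm dU_c$ vanishes almost everywhere on $\Omega$. By thinness it vanishes everywhere off their supports. Integrating as in (1) gives $\dim H_{s+1}(x)\le n$ at *every* $x\in\mathbb R^d$, and likewise for $X'$.

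**Matching on a set of positive measure.** Choose an $n$-tuple $P$ of potential coordinates of $\chi_s$ whose law is not singular. Let $P'$ be the same tuple for $X'$. At a regular point of $P$, its gradients span $H_{s+1}$. So on any $C^1$ box of $P$, every $\mathcal U\varphi$ with $\varphi\in\mathcal E_s$ is a function of $P$. The same holds for $P'$.

Couple $x\sim\mu$ and $x'\sim\mu'$ so that $\chi_{s+1}(x)=\chi'_{s+1}(x')$. With positive probability both points are regular. Countably many boxes cover the regular sets, so for some boxes $B_0,B_0'$ the event $\{x\in B_0,\ x'\in B_0'\}$ has positive probability.

Let $\mathcal Z$ be the set of values over which $\mathcal U\varphi|_{B_0}$ and $\mathcal U'\varphi|_{B_0'}$ agree for all $\varphi\in\mathcal E_s$. On our event, $P(x)$ lies in $\mathcal Z$ and has an absolutely continuous law. We can therefore choose $x_0\in B_0\cap\operatorname{supp}\mu$ and $x_0'\in B_0'$ of equal colour such that $y_0=P(x_0)\in\mathcal Z$ is a density point of $\mathcal Z$.

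If all these potentials agree at two points, in the same solid or in different ones, then (1) shows that almost all class potentials agree there. Apply this to countable dense sets of pairs and use continuity. For almost every $c$ we obtain
$$U_c=\gamma_c\circ P\ \text{ on }B_0,\qquad U_c'=\gamma'_c\circ P'\ \text{ on }B_0',\qquad\gamma_c=\gamma'_c\ \text{ on }\mathcal Z.\tag{5}$$

**Matching on an open set.** By (C1), choose classes $c_1,\dots,c_n$ that satisfy (5), have thin supports and $m(c_i)\ne m(x_0)$, and whose potentials have independent gradients at $x_0$. Define $F,F'$ as in part 1, so that $F=\gamma\circ P$ and $F'=\gamma'\circ P'$.

The maps $\gamma,\gamma'$ are $C^1$ near $y_0$ and agree on $\mathcal Z$. They therefore have the same invertible differential at $y_0$, and both are diffeomorphisms on some neighbourhood $Y_0$. Choose analytic boxes $B\subset B_0$ and $B'\subset B_0'$ for $F,F'$, around $x_0,x_0'$ and over one ball $Y$, with $P(B),P'(B')\subset Y_0$.

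By (5), $U_c=w_c\circ F$ and $U'_c=w'_c\circ F'$ on these boxes, and $w_c=w'_c$ on a subset of $Y$ of positive measure. Since $P$ is constant on $\operatorname{supp}\mu_c$, that support meets at most one fibre of $B$. So $w_c$ is continuous, and analytic off at most one point. The same is true of $w_c'$. As $n\ge2$, it follows that $w_c=w_c'$ on $Y$. This proves part 2.

By (1), the potentials of $h\circ\chi_s$ and $h\circ\chi'_s$ are matched for every bounded $h$. In particular $P,P'$ are matched, so $F'=\gamma\circ P'$ on $B'$. Extend $\gamma|_{Y_0}$ by zero, and put $\tilde F=\gamma\circ P$ and $\tilde F'=\gamma\circ P'$. These are the same function of the colour, and $|B\cap\Omega|>0$. Lemma 2 applies to the densities of $\mu$ and $\mu'$, which proves part 3. ∎

### A.5. Rigidity of the quotient map

Let $(B,F)$ be an analytic box in which $\nabla F_i\cdot\nabla F_j$ and $\Delta F_i$ are functions of $F$. Call a quantity *determined* if it depends only on these functions on $Y$.

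The first functions define a metric on $Y$ for which $F$ is a Riemannian submersion. The mean curvature vector $\mathbf h$ of the fibres has a determined projection, since
$$\Delta(w\circ F)=(\Delta_Yw)\circ F-\mathrm dw(\mathrm dF\,\mathbf h).$$

Fix $y\in Y$, its fibre $M$, and an orthonormal basis $(\epsilon_j)$ of $T_yY$. For $v\in T_yY$, let $X_v$ be its lift to a normal field along $M$. For $w$ tangent to $M$, write
$$\partial_wX_v=-\mathsf S_vw+\sum_j\langle A(v,\epsilon_j),w\rangle X_{\epsilon_j}.\tag{6}$$
Here $\mathsf S_v$ is the shape operator. The skew, $TM$-valued form $A$ is O'Neill's tensor up to sign. It vanishes on $B$ exactly when the normal distribution is integrable. We use two standard facts [22].

**(G1)** Normal lines stay normal to the fibres and project to geodesics. Thus $F(x+X_v(x))=\exp_yv$ for small $v$.

**(G2)** For orthonormal $v,\tilde v$, the sectional curvature of $Y$ is $3|A(v,\tilde v)|^2$. Hence $|A(v,\tilde v)|$ is determined for all $v,\tilde v$.

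By (6), the squared Jacobian of $x\mapsto x+X_v(x)$ on $M$ is the polynomial
$$\Pi(v)=\det\Big((I-\mathsf S_v)^2+\sum_jA(v,\epsilon_j)A(v,\epsilon_j)^\top\Big).\tag{7}$$
By (G1) and the first variation formula, the derivative of $\frac12\log\Pi(tv)$ is $-\langle\mathbf h(x+tX_v),X_v\rangle$ for small $t$. So **$\Pi$ is determined**. In particular it is constant along $M$.

**Lemma 6 (Local congruence).** *Suppose two analytic boxes satisfy the conclusion of Lemma 2 with $\ell=1$, and put $k=d-n$. Assume that $k\le1$, or that $k\le3$ and $A=0$. Then $F'\circ g=F$ on a nonempty open set for some rigid motion $g$.*

*Proof.* By (G1), it suffices to find $g$ carrying a piece of $M$ to $M'$ and each $X_v$ to $X_v'$. For $k=0$ this is immediate.

For $k=1$, write $A=a\,e$ with $e$ a unit tangent field. By (G2), the square of the bilinear form $a$ is a determined polynomial, so $a$ is determined up to one sign. It is therefore constant along $M$, and reversing $e'$ if necessary gives $a=a'$. Now (6) and $\partial_ee=\mathbf h$ show that the two frames solve the same linear differential equation with constant coefficients. Matching them at one point gives $g$.

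Now let $A=0$ and $k\le3$. By (G2), $A'=0$ too. The normal frames are parallel, so the shape operators commute by the Ricci equation. Write $\mathsf S_ve_i=\langle\eta_i,v\rangle e_i$ in an orthonormal frame. Then $\Pi(v)=\prod_i(1-\langle\eta_i,v\rangle)^2$, so the multiset of the $\eta_i$ is determined and constant. The frame can thus be chosen smooth locally. The Codazzi equation says that
$$(\eta_i-\eta_j)\langle\nabla_{e_l}e_i,e_j\rangle$$
is symmetric in $i,j,l$. It therefore vanishes whenever two of $\eta_i,\eta_j,\eta_l$ coincide.

If there are at most two distinct $\eta_i$, the eigendistributions are parallel. By the Gauss equation, $M$ is locally the product of their leaves, which have constant curvatures $|\eta_i|^2$. So there is a local isometry $M\to M'$ preserving the eigendistributions.

If there are three distinct $\eta_i$, the only connection coefficients that can be nonzero are, up to sign,
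$$p_1=\langle\nabla_{e_1}e_2,e_3\rangle,\qquad p_2=\langle\nabla_{e_2}e_3,e_1\rangle,\qquad p_3=\langle\nabla_{e_3}e_1,e_2\rangle.$$
They satisfy $(\eta_2-\eta_3)p_1=(\eta_3-\eta_1)p_2=(\eta_1-\eta_2)p_3$. Either all vanish, or none does and their ratios are determined. In both cases $p_1p_2+p_2p_3+p_3p_1=0$. The Gauss equation gives
$$\langle\eta_1,\eta_2\rangle=p_3(p_1+p_2)-p_1p_2=-2p_1p_2.$$
Thus $(p_1,p_2,p_3)$ is determined up to a common sign and is locally constant. Reversing $e_1'$ adjusts the sign. The two frames then have the same constant brackets, so a local diffeomorphism carries one to the other.

In each case we have a local isometry that preserves second fundamental forms and normal connections under $X_v\mapsto X_v'$. The uniqueness theorem for Euclidean submanifolds supplies $g$. ∎

**Lemma 7 (Integrability for $d\le5$).** *Let $d\le5$, and let $F$ be as in Lemma 5. If $d-n\ge2$, then $A=0$.*

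*Proof.* The $F_i$ are analytic on the connected complement $O$ of a thin set. By analytic continuation, $\nabla F_i\cdot\nabla F_j$ and $\Delta F_i$ are locally functions of $F$ at every regular point of $O$. By Lemma 3, applied to $\mu_{c_1}$, so is $|x-z|^2$ for some $z$.

Along each connected regular fibre, $x-z$ is therefore a lifted normal field. Its derivative along the fibre is tangent, so by (6) its projection lies in the kernel of $A$. If $n=2$, skew-symmetry gives $A=0$.

The only other case is $d=5$, $n=3$. Integrability is the analytic identity
$$[\nabla F_i,\nabla F_j]\wedge\nabla F_1\wedge\nabla F_2\wedge\nabla F_3=0\quad\text{for all }i,j.$$
Suppose it fails on $B$. Then it fails almost everywhere on $O$. Since $F_1=|x|+O(1)$, Sard's theorem provides a compact regular fibre in $O$ with $A\ne0$ at some point. Let $M$ be the component of that point. It is a closed surface with trivial normal bundle, hence orientable. Determined quantities are constant along it. Rescale so that it lies in the unit sphere about $z$.

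Take a lifted orthonormal normal frame $x-z,X_{\epsilon_1},X_{\epsilon_2}$. By (G2), $A(\epsilon_1,\epsilon_2)=ae_1$ with a constant $a>0$ and a global unit tangent field $e_1$. So $M$ has Euler characteristic zero. Complete $e_1$ to a global orthonormal frame $e_1,e_2$.

For $v\in\operatorname{span}(\epsilon_1,\epsilon_2)$, let $h_{ij}(v)$ be the entries of $\mathsf S_v$. Formula (7) becomes
$$\Pi(v)=\det(I-\mathsf S_v)^2+a^2|v|^2\big(h_{12}(v)^2+(1-h_{22}(v))^2\big).$$
The terms of degree one and two show that $\operatorname{tr}\mathsf S_v$ and $\det\mathsf S_v$ are constant along $M$. The second summand is then constant too. Hence $h_{22}$ and $h_{12}^2$ are constant, and by continuity so are all the $h_{ij}$.

Identify $\operatorname{span}(\epsilon_1,\epsilon_2)$ and its dual with $\mathbb C$. The Gauss curvature is constant, so by Gauss–Bonnet
$$1+\operatorname{Re}(h_{11}\overline{h_{22}})-|h_{12}|^2=0.\tag{8}$$
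In particular $(h_{11}-h_{22},h_{12})\ne(0,0)$.

The normal connection acts as multiplication by $ia$ along $e_1$ and by zero along $e_2$. Writing $\nabla_{e_j}e_1=w_je_2$, the Codazzi equations read
$$iah_{12}+w_1(h_{11}-h_{22})+2w_2h_{12}=0,\qquad iah_{22}+2w_1h_{12}-w_2(h_{11}-h_{22})=0.$$
They have at most one real solution $(w_1,w_2)$, so the $w_j$ are constant. But $w_2=\operatorname{div}e_1$ and $w_1=-\operatorname{div}e_2$ integrate to zero over $M$. Hence $w_1=w_2=0$, and then $h_{12}=h_{22}=0$. This contradicts (8). ∎

### A.6. Completeness and its limit

**Proposition 1 (Colours determine the solid).** *Suppose $\Lambda_{d+2}=\Lambda'_{d+2}$. If $d\le5$, or if the covariance of $\mu$ has at least $d-1$ distinct eigenvalues, then $X$ and $X'$ are congruent.*

*Proof.* A radial solid has $n_3=1$. By (C2) and Lemma 4, either both solids are radial or neither is.

Suppose both are radial. Then $m$ increases strictly with the radius. Let $R(t)$ be the radius of $\Sigma_t$. For an interval $I$ with $\mu(m\in I)>0$, consider
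$$\mu(m\in I)^{-2}\int 1_I(m)\;\mathcal U(1_I\circ m)\,d\mu.$$
This number is determined by $\Lambda_2$, since the span of $\mathcal E_1$ is dense in $L^1(\Lambda_1)$. Let $I$ shrink to a point $t$ in the support of the law of $m$. The number tends to $R(t)$ times the mean distance between two points of the unit sphere. So $R=R'$ on that support. The joint laws of radius and feature agree, and the solids are congruent.

Suppose neither is radial, and apply Lemma 5. The maps $F$ and $x\mapsto F'(\ell x)$ satisfy the conclusion of Lemma 2 with ratio one. We check the remaining hypothesis of Lemma 6.

- If $d\le5$, then $d-n\le3$, and Lemma 7 gives $A=0$ whenever $d-n\ge2$.
- Under the covariance hypothesis, part 2 of Lemma 5 and analytic continuation show that almost every $U_c$ is dependent in the sense of Lemma 3. So is their average $m$. Lemma 3 gives $n\ge d-1$.

Lemma 6 now yields a similarity $g$ of ratio $\ell$ with $F'\circ g=F$ on an open set. For almost every $c$, we get $U'_c\circ g=U_c$ on that set. Both sides are continuous and analytic off a thin set, so the equality holds on $\mathbb R^d$.

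Comparing growth at infinity gives $\ell=1$. Since potentials determine measures, $g_\#\mu_c=\mu'_c$. The feature is a coordinate of $c$, so integrating over $c$ shows that $g$ is a congruence. ∎

**Theorem 1 (Completeness at fixed depth).** *Let $X,X'$ be non-congruent solids in $\mathbb R^d$, with $d\ge2$, and let $S\ge d+2$. Assume that $d\le5$, or that the covariance of $\mu$ has at least $d-1$ distinct eigenvalues. Then for all sufficiently large $K$, every $W$, and almost every $(G,L,b)$,*
$$\Phi_S(X;\Theta)\ne\Phi_S(X';\Theta).$$

*Proof.* Proposition 1 gives $\Lambda_{d+2}\ne\Lambda'_{d+2}$, and hence $\Lambda_S\ne\Lambda_S'$. Apply Lemma 1. ∎

**Remark.** A nonzero matrix is detected by almost every rank-one bilinear probe. The theorem therefore remains true when the geometry block is reduced to a single generic probe of the kind used in [1].

For a compactly supported probability measure $\nu$, the 1-WL colours start from a constant $\mathrm{wl}_0$ and are updated by
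$$\mathrm{wl}_{s+1}(x)=\Big(\mathrm{wl}_s(x),\ \operatorname{Law}_{y\sim\nu}\big(|x-y|,\mathrm{wl}_s(y)\big)\Big).$$
The test compares the laws of these colours.

**Theorem 2 (Failure from dimension six).** *For $d\ge6$ and small $\delta>0$, the bodies $\Omega_\pm$ of Section 5.1 are not congruent. Given the same constant feature, they have equal readouts for every template, every depth and every continuous kernel $\kappa$. They also have equal 1-WL laws in every round.*

*Proof.* For $a=|p\times q|^2$, differentiation gives $|\nabla a|^2=4\sigma a$ and $\Delta a=4\sigma$. Hence
$$|\nabla\sigma|^2=4\sigma,\quad\Delta\sigma=12,\quad\nabla\sigma\cdot\nabla Q=8Q,\quad|\nabla Q|^2=16\sigma^3,\quad\Delta Q=0.$$
These identities are unchanged under $Q\mapsto-Q$. Put $I_\pm=(\sigma,\pm Q,z)$. By the chain rule, for each polynomial $h$ there is a single polynomial $\tilde h$ with $\Delta(h\circ I_\pm)=\tilde h\circ I_\pm$ for both signs.

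By Pizzetti's formula, the mean of a polynomial $w$ over the sphere of radius $t$ about $x$ is $\sum_jc_{j,d}\,t^{2j}\Delta^jw(x)$, with universal coefficients. Moments determine compactly supported measures. So the law of $I_\pm$ on that sphere depends only on $t$ and $I_\pm(x)$, by the same rule for both signs.

The bodies $\Omega_\pm$ are the preimages of one set under $I_\pm$. Integrating over $t$ with $x=0$ shows that they have equal volumes and that $I_\pm$ have equal laws on them. For general $x$, it shows that the law of $(|x-y|,I_\pm(y))$ under $y\sim\mu_\pm$ is the same function of $I_\pm(x)$.

By induction, every cost, scaling, iterate and 1-WL colour is the same function of $I_\pm$ in the two bodies. The readouts and colour laws therefore agree.

A congruence would fix the common centroid $0$. By homogeneity, it would be an orthogonal map $g$ with $Q\circ g=-Q$. Now $Q<0$ on the nonzero vectors of the three-dimensional subspace $\{q=0,\ z=0\}$. So $Q>0$ on the nonzero vectors of another three-dimensional subspace.

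Parametrize that subspace by $v\in\mathbb R^3$, with $p=M_1v$ and $q=M_2v$. The cubic form $\det(t_1M_1+t_2M_2)$ has a real zero $(t_1,t_2)\ne0$. Thus $p\times q=0$ for some $v\ne0$, and $Q\le0$ there. This is a contradiction. ∎

**Corollary 1 (The threshold for 1-WL).** *For $2\le d\le5$, the law of $\mathrm{wl}_{d+3}$ determines a compactly supported, absolutely continuous probability measure on $\mathbb R^d$ among all such measures, up to a rigid motion. For $d\ge6$, no number of rounds suffices.*

*Proof.* Let $\nu=\rho\,dx$. By Lebesgue differentiation, $\rho(x)$ is almost everywhere a fixed Borel function of $\mathrm{wl}_1(x)$. After a common rescaling, form the solid $\Omega=\{\rho>0\}$ with $f=\rho/(1+\rho)$. Then
$$|\Omega|=\int\rho^{-1}d\nu,\qquad\mathcal U\varphi(x)=|\Omega|^{-1}\int|x-y|\,\varphi(y)\,\rho(y)^{-1}d\nu(y).$$
So $|\Omega|$ is determined by the law of $\mathrm{wl}_1$. By induction, $\chi_s$ is a fixed function of $\mathrm{wl}_{s+1}$ and $|\Omega|$. Proposition 1 recovers $(\Omega,f)$, and hence $\rho$. The last claim is Theorem 2. ∎

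**Corollary 2 (Sampling and approximation).** *Identify a solid with the law of $(x,f(x))$, and give the laws supported in a fixed compact set the weak topology. For each template, the readouts of an i.i.d. voxel sample converge almost surely to those of the solid. If $2\le d\le5$ and $S\ge d+2$, then on any compact family of solids, every continuous congruence-invariant function is a uniform limit of polynomials in finitely many readouts.*

*Proof.* Extend the iteration to arbitrary laws using the kernel $\kappa$. Along a weakly convergent sequence, induction shows that all costs, scalings and iterates converge uniformly as continuous functions of position and feature. The readouts are therefore weakly continuous. Empirical measures converge weakly almost surely, which proves the first claim.

By Theorem 1, the readouts separate congruence classes. Stone–Weierstrass gives the second claim. ∎
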